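# A Short Proof of Duality and Exact Penalization for General Augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the duality scheme of Burachik, Iusem and Melo, in which a proper function on a Hausdorff space is minimized by means of a coupling function with a valley-at-zero type property. Assuming, as they do, that the dual function is finite somewhere, we derive their main theorems from one inequality with a two-line proof. Applied below the optimal value, it gives strong duality when the perturbation function is lower semicontinuous at zero. Applied at the optimal value and then above it, it gives their criterion for exact penalty representation when the parameterization is lower semicontinuous at zero in the perturbation variable. Here their semicontinuity assumption on the perturbation function is not needed. Under their joint semicontinuity and compactness assumptions, the same inequality gives their theorem on sub-optimal paths.

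**Keywords** General augmented Lagrangian · Strong duality · Exact penalty representation · Sub-optimal path · Valley at zero

## 1 Introduction

Augmented Lagrangians can close the duality gap of a nonconvex problem, and sometimes recover its solutions at a finite penalty parameter. Rockafellar [1] developed such a theory for quadratic augmentation. Rockafellar and Wets [2, Theorems 11.59 and 11.61] proved strong duality and a criterion for exact penalty representation for convex augmenting functions. Huang and Yang [3] removed the convexity requirement. Zhou and Yang [4] and Burachik and Rubinov [5] worked with augmenting functions having a valley at zero. Burachik, Iusem and Melo [6] placed the valley condition directly on a coupling function, in Hausdorff spaces with no linear structure. Further general schemes are studied in Wang et al. [7] and Dolgopolik [8].

In this paper we give a short, self-contained proof of the main results of [6]: strong duality [6, Theorems 3.1 and 3.2] and the exact penalty criterion [6, Theorem 3.3]. We also obtain the theorem on sub-optimal paths [6, Theorem 4.1]. No assumption is added, and one assumption of the criterion is removed.

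Our starting point is classical: a penalized function is estimated separately inside and outside a neighborhood of zero. The outer estimate occurs in four proofs of [6]. The closest and shortest earlier argument we know is that of Dolgopolik [9, Proposition 3], for couplings of the form $\langle y,z\rangle-r\sigma(z)$. It passes directly from a local to a global inequality for the perturbation function, with no semicontinuity assumption.

The simplification offered here is to keep the bound produced by this splitting, for an arbitrary function and an arbitrary level. That bound then replaces all the other arguments. In particular, it shows that the Lagrangian has no minimizers besides the primal solutions. For this step, [6] analyzes minimizing sequences, and [9, Corollary 1] requires an infimum to be attained.

The paper is organized as follows. Section 2 gives the setting and the inequality. Section 3 proves strong duality and the exact penalty criterion. Section 4 treats sub-optimal paths. Section 5 contains two examples and a comparison with the proofs in [6] and [9].

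## 2 The Problem and the Basic Inequality

We use the setting of [6]. Thus $X$ and $Z$ are Hausdorff spaces, $0\in Z$ is a base point, and $Y$ is a nonempty set. Given a proper function $\varphi:X\to\mathbb R\cup\{+\infty\}$, the primal problem is

$$\text{minimize } \varphi(x)\quad\text{over } x\in X. \tag{1}$$

Let $f:X\times Z\to\bar{\mathbb R}:=[-\infty,+\infty]$ satisfy $f(\cdot,0)=\varphi$. The perturbation function is $\beta(z):=\inf_x f(x,z)$, and the primal value is $M_p:=\beta(0)<+\infty$. We put $\inf\emptyset=+\infty$, and write lsc for lower semicontinuous.

Throughout, the coupling function $\rho:Z\times Y\times\mathbb R_+\to\mathbb R$ satisfies two conditions.

**(C₁)** Each function $\rho(\cdot,y,r)$ vanishes at $0$ and is upper semicontinuous there.

**(C₂)** For every neighborhood $V$ of $0$, every $y\in Y$ and every $s\ge0$, the quantity
$$A^V_{y,s}(r):=\inf_{z\notin V}\{\rho(z,y,s)-\rho(z,y,r)\}$$
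(i) is positive for all $r>s$, and (ii) tends to $+\infty$ as $r\to\infty$.

The augmented Lagrangian and the dual function are

$$\ell(x,y,r):=\inf_z\{f(x,z)-\rho(z,y,r)\},\qquad q(y,r):=\inf_x\ell(x,y,r)=\inf_z\{\beta(z)-\rho(z,y,r)\}.$$

The dual value is $M_d:=\sup_{y,r}q(y,r)$. Taking $z=0$ gives

$$\ell(x,y,r)\le\varphi(x),\qquad q(y,r)\le M_p. \tag{2}$$

*Remark 2.1* The statements in [6] use the conjugate $\beta^\rho(y,r):=\sup_z\{\rho(z,y,r)-\beta(z)\}$. They also use the set $\partial_{\rho,\varepsilon}\beta(0)$ of pairs $(y,r)$ with $\beta-\rho(\cdot,y,r)\ge\beta(0)-\varepsilon$ on $Z$. By these definitions,

$$(y,r)\in\operatorname{dom}\beta^\rho\iff q(y,r)>-\infty,\qquad (y,r)\in\partial_{\rho,\varepsilon}\beta(0)\iff q(y,r)\ge M_p-\varepsilon .$$

By (2), $M_p$ is finite whenever $q(y,r)>-\infty$ for some $(y,r)$.

Fix $\bar y\in Y$. For $r\ge0$ and $g:Z\to\bar{\mathbb R}$, write

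$$p_r:=-\rho(\cdot,\bar y,r),\qquad Q_r(g):=\inf_Z\,(g+p_r).$$

Then $Q_r(\beta)=q(\bar y,r)$ and $Q_r(f(x,\cdot))=\ell(x,\bar y,r)$. The value $p_r(z)$ is nondecreasing in $r$: use C₁ if $z=0$, and C₂(i) with $V=Z\setminus\{z\}$ otherwise. Hence $Q_r(g)$ is nondecreasing in $r$ as well.

**Lemma 2.1** *Let $g:Z\to\bar{\mathbb R}$, $s\ge0$ and $c\in\mathbb R$. Suppose that $Q_s(g)>-\infty$ and that $g+p_s\ge c$ on a neighborhood $V$ of $0$. Then*

$$Q_r(g)\ \ge\ \min\{\,c,\ Q_s(g)+A^V_{\bar y,s}(r)\,\}\qquad\text{for all } r>s. \tag{3}$$

*In particular, $Q_r(g)\ge c$ for all large $r$.*

*Proof* Write $g+p_r=(g+p_s)+(p_r-p_s)$. On $V$ the two summands are at least $c$ and $0$, and off $V$ they are at least $Q_s(g)$ and $A^V_{\bar y,s}(r)$. This proves (3), and C₂(ii) gives the last assertion. □

*Remark 2.2* Such a neighborhood $V$ exists if $g\ge a$ near $0$ for some real $a>c$, because $p_s\ge c-a$ near $0$ by C₁. In particular, it exists if $g$ is lsc at $0$ and $c<g(0)$.

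## 3 Strong Duality and Exact Penalization

By Remark 2.1, our first theorem contains [6, Theorems 3.1 and 3.2].

**Theorem 3.1** *Assume that C₁ and C₂ hold, that $q(\bar y,\bar r)>-\infty$ for some $\bar r\ge0$, and that $\beta$ is lsc at $0$. Then, for each $\varepsilon>0$, we have $q(\bar y,r)\ge M_p-\varepsilon$ for all large $r$. Consequently $M_d=M_p$.*

*Proof* By Remark 2.2, Lemma 2.1 applies with $g=\beta$, $s=\bar r$ and $c=M_p-\varepsilon$. This gives the first assertion, and the second follows from it and (2). □

**Definition 3.1** ([6, Definition 3.1]) The element $\bar y$ *supports an exact penalty representation* for (1) if, for all large $r$,

**(E₁)** $q(\bar y,r)=M_p$;

**(E₂)** $\operatorname{argmin}_x\ell(x,\bar y,r)=\operatorname{argmin}_x\varphi(x)$.

The next theorem is [6, Theorem 3.3] without the hypothesis that $\beta$ be lsc at $0$.

**Theorem 3.2** *Assume that*

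(a) *C₁ and C₂ hold, and $q(\bar y,\bar r)>-\infty$ for some $\bar r\ge0$;*

(b) *$f(x,\cdot)$ is lsc at $0$ for every $x\in X$.*

*Then the following are equivalent:*

(i) *for some $r_0>0$, the inequality $\beta(z)\ge\beta(0)+\rho(z,\bar y,r_0)$ holds on an open neighborhood of $0$;*

(ii) *$\bar y$ supports an exact penalty representation for (1).*

*Proof* If (ii) holds, then E₁ at any large $r_0$ gives the inequality in (i) on all of $Z$.

Assume (i). By monotonicity in $r$, Lemma 2.1 applies with $g=\beta$, $s=\max\{r_0,\bar r\}$ and $c=M_p$. With (2), it yields $r_1$ such that E₁ holds for all $r\ge r_1$.

Fix $r>r_1$. The functions $\ell(\cdot,\bar y,r)\le\varphi$ have the same finite infimum $M_p$, so every minimizer of $\varphi$ minimizes $\ell(\cdot,\bar y,r)$. If $x$ does not minimize $\varphi$, choose $c$ with $M_p<c<\varphi(x)$ and put $g=f(x,\cdot)$. Then $Q_{r_1}(g)\ge q(\bar y,r_1)=M_p$. By (b) and Remark 2.2, inequality (3) applies with $s=r_1$ and some $V$. With C₂(i), it gives

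$$\ell(x,\bar y,r)\ \ge\ \min\{\,c,\ M_p+A^V_{\bar y,r_1}(r)\,\}\ >\ M_p .$$

So $x$ does not minimize $\ell(\cdot,\bar y,r)$, and E₂ holds. □

*Remark 3.1* In the last step $V$ depends on $x$. The threshold $r_1$ does not, because C₂(i) holds for every $V$ and every $r>r_1$. The argument covers the case $\varphi(x)=+\infty$ and the case of an empty solution set. Assumption (b) is used only for E₂, so the derivation of E₁ also proves [6, Corollary 3.1].

## 4 Sub-optimal Paths

**Definition 4.1** ([6, Definition 4.1]) Let $I\subset\mathbb R_+$ be unbounded. A family $\{(x_r,z_r)\}_{r\in I}$ in $X\times Z$ is a *sub-optimal path* with tolerances $\varepsilon_r\ge0$ if

$$f(x_r,z_r)+p_r(z_r)\le q(\bar y,r)+\varepsilon_r\qquad\text{for all } r\in I. \tag{4}$$

Limits and cluster points are taken as $r\to\infty$ in $I$. The following result is [6, Theorem 4.1].

**Theorem 4.1** *Assume that*

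(a) *C₁ and C₂ hold, and $q(\bar y,\bar r)>-\infty$ for some $\bar r\ge0$;*

(b) *$f$ is lsc at every point $(x,0)$, and there are a neighborhood $W$ of $0$, a real $\alpha>M_p$ and a compact set $B\subset X$ such that $f>\alpha$ on $(X\setminus B)\times W$.*

*Then*

(i) *a sub-optimal path on $[\bar r,\infty)$ exists for any choice of positive tolerances;*

(ii) *along any sub-optimal path with $\varepsilon_r\to0$, we have $z_r\to0$, the net $\{x_r\}$ has a cluster point, and all its cluster points solve (1).*

*Proof* For $r\ge\bar r$, the infimum $q(\bar y,r)=\inf_{x,z}\{f(x,z)+p_r(z)\}$ is finite. This gives (i).

For (ii), let $F\subset X\times Z$ be a set such that $f\ge a$ on $F\cap(X\times V)$ for some real $a>M_p$ and some neighborhood $V$ of $0$. We claim that the path eventually stays outside $F$.

Choose $c\in(M_p,a)$ and put $g(z):=\inf\{f(x,z):(x,z)\in F\}$. Then $g\ge\beta$ on $Z$ and $g\ge a$ on $V$. By Remark 2.2, Lemma 2.1 applies with $s=\bar r$. So, for all large $r$, we have $f(x,z)+p_r(z)\ge c$ throughout $F$. On the other hand, (2) and (4) give $f(x_r,z_r)+p_r(z_r)\le M_p+\varepsilon_r<c$ for all large $r\in I$. This proves the claim, which we now apply three times.

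1. For any neighborhood $V$ of $0$, take $F=X\times(Z\setminus V)$, for which the condition is vacuous. Hence $z_r\to0$.
2. Take $F=(X\setminus B)\times Z$, $V=W$ and $a=\alpha$. Hence $\{x_r\}$ eventually lies in the compact set $B$, and so has a cluster point.
3. If $\varphi(x)>M_p$, then by (b) there are $a>M_p$ and a neighborhood $U\times V$ of $(x,0)$ on which $f\ge a$. Taking $F=U\times Z$ shows that $x$ is not a cluster point. □

## 5 Examples and Comparison

The first example shows that Theorem 3.2 covers problems excluded by [6, Theorem 3.3]. The second shows that its assumption (b) cannot be omitted. In both, $Z=\mathbb R$ and $Y=\{\bar y\}$, and C₁ and C₂ are immediate.

*Example 5.1* Let $X=\mathbb R$, $p_r(0)=0$ and $p_r(z)=r$ for $z\ne0$. Take the continuous function
$$f(x,z)=\min\{1,|x|\}-2\min\{1,|xz|\}.$$
Then $\beta(0)=0$ and $-2\le\beta(z)\le-1$ for $z\ne0$, so $\beta$ is not lsc at $0$. Still, $\beta+p_2\ge0$ on $Z$. By Theorem 3.2, $\bar y$ supports an exact penalty representation.

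*Example 5.2* Let $X=\{0,1\}$ and $p_r(z)=r|z|$. Put $f(1,0)=1$, and $f=0$ elsewhere. Then $\beta\equiv0$, so (a) and (i) of Theorem 3.2 hold. However, $\ell\equiv0$ while $\operatorname{argmin}\varphi=\{0\}$, so E₂ fails for every $r$.

The table shows which argument of Burachik, Iusem and Melo [6] is replaced by each use of Lemma 2.1.

| Conclusion | Argument in [6] | Choice in Lemma 2.1 |
|---|---|---|
| Strong duality | A sequence of violations, two cases, and a subsequence | $g=\beta$, $c<M_p$ |
| E₁ | The preceding result, then a second increase of the parameter | $g=\beta$, $c=M_p$ |
| E₂ | A minimizing sequence, two cases, and a subsequence | $g=f(x,\cdot)$, $c>M_p$ |
| Sub-optimal paths | A contradiction, a level set estimate, and a subnet | $g$ a restricted infimum of $f$, $c>M_p$ |

For $\rho(z,y,r)=\langle y,z\rangle-r\sigma(z)$, our proof of E₁ reduces to the computation of Dolgopolik [9, Proposition 3], and we claim no improvement on that step taken alone. The observation that it needs no semicontinuity of $\beta$ is also his.

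The gain lies in the complete criterion. In [9, Corollary 1], E₂ is shown to be equivalent to attainment of the infimum defining $\ell$ at each minimizer of $\ell$, for a suitable parameter. To reach Theorem 3.2 by that route, even for such couplings, one must still deduce this attainment from (b). Here E₂ follows by substitution in the inequality already proved for E₁.
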